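# Uniqueness of Random Sparse Representations: From the Spark to the Geometric Mean of the Spark and the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf D$ be a real or complex $N\times L$ dictionary with Spark $\sigma\ge3$. Draw a representation with $K$ non-zeros, using a uniformly random support and coefficients that have a density. Elad showed that such a representation is almost surely the unique sparsest one when $K\le\sigma-2$. For larger $K$ his estimates involve the Signature of $\mathbf D$, the fraction of dependent column sets, and lose a factor of order $L$.

We prove two bounds that need no assumption on the coherence or on $L$. First, for $K\le(1-\varepsilon)\sqrt{\sigma\rho}$, uniqueness fails with probability $O(K^2/(\varepsilon^2\sigma^2\rho))$. Here $\rho\ge\sigma-1$ is an effective dimension, equal to $N$ for every unit-norm tight frame. For such frames and large even $\sigma$, this range cannot be enlarged by more than a factor $\sqrt2+o(1)$. Second, we bound the failure probability by the Signature at a larger cardinality plus an error that is independent of $L$. When $\sigma/\log^6N\to\infty$, this shows that uniqueness persists up to the cardinality at which random atoms become dependent, within a factor $1+o(1)$. The last conclusion can fail when $\sigma=o(\sqrt{\log N})$.

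**Keywords:** Sparse representation, Uniqueness, Spark, Signature, Tight frames, Sylvester–Gallai theorems.

## 1 Introduction

### 1.1 General – Representations and the Spark

Let $\mathbf D$ be a full rank $N\times L$ matrix over $\mathbb F=\mathbb R$ or $\mathbb C$, with $N<L$. Its columns are called atoms. A signal $\underline s$ has infinitely many representations $\underline s=\mathbf D\underline\alpha$, and we would like the sparsest one to be unique.

The classical guarantee uses $\sigma=\mathrm{Spark}(\mathbf D)$, the size of a smallest dependent set of atoms. Every representation with fewer than $\sigma/2$ non-zeros is the unique sparsest one [2], and this is exact in the worst case. We assume throughout that $\sigma\ge3$, that is, no atom is zero and no two are parallel.

### 1.2 The Uniqueness Result – Average-Case Analysis

Elad [1] proposed to draw the representation at random. Its support is a uniform $K$-set of atoms, where $1\le K\le N$. Given the support, the non-zero values have a joint density. We study the probability of ambiguity,

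$$\mathrm{Amb}(K)=\mathrm{Prob}\{\text{some }\underline\alpha'\ne\underline\alpha\text{ has }\mathbf D\underline\alpha'=\mathbf D\underline\alpha\text{ and }\|\underline\alpha'\|_0\le K\}.$$

The Signature $\mathrm{Sig}(k)$ is the fraction of $k$-sets of atoms that are dependent. We set $\mathrm{Sig}(k)=1$ for all $k>N$. It is non-decreasing, because subsets of independent sets are independent.

Theorems 5 and 6 of [1] assert almost sure uniqueness below the Spark. Beyond it, a strictly sparser representation exists with probability $\mathrm{Sig}(K)$. Equally sparse ones are bounded there by a sum of Signature values, each multiplied by at least $L-K$.

One correction is needed. Ties also come from dependent sets of $K+1$ atoms, which that count omits. For example, $[e_1,e_2,e_3,e_1+e_2]$ has $\sigma=3$ and $\mathrm{Amb}(2)=1/2$. The almost sure range is therefore $K\le\sigma-2$, and beyond it the reasoning of [1] gives

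$$\mathrm{Sig}(K)\le\mathrm{Amb}(K)\le(L-K)\,\mathrm{Sig}(K+1).\tag{1}$$

### 1.3 Behavior Beyond the Spark

How far past $\sigma$ does uniqueness reach? And is the factor $L-K$ in (1) real, given that $L$ may be arbitrarily large compared with $N$?

The Spark alone cannot answer the first question, since almost all atoms could lie in one subspace of dimension $\sigma-1$. We measure such crowding by the *effective dimension*

$$\rho=\min_{A\neq\emptyset}\ \frac{L\cdot\mathrm{rank}(A)}{|A|},$$

where $A$ ranges over sets of atoms. We always have $\sigma-1\le\rho\le N$. If the atoms have unit norm, then $|A|=\|\mathbf D_A\|_F^2\le\mathrm{rank}(A)\|\mathbf D\|^2$, so $\rho\ge L/\|\mathbf D\|^2$. Hence $\rho=N$ for every unit-norm tight frame. The same holds for every disjoint union of bases, orthogonal or not.

Our answer to the first question is Theorem 1. For $0<\varepsilon<1$,

$$K\le(1-\varepsilon)\sqrt{\sigma\rho}\quad\Longrightarrow\quad\mathrm{Amb}(K)\le 3\cdot10^4\,\frac{K^2}{\varepsilon^2\sigma^2\rho}.$$

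Thus ambiguity vanishes throughout this range when $\sigma\to\infty$ with $\varepsilon$ fixed. For bounded $\sigma$ it vanishes when $K=o(\sqrt\rho)$. For instance, in any unit-norm tight frame with $\sigma\approx\sqrt N$, the guaranteed cardinality rises from $N^{1/2}$ to about $N^{3/4}$. We have not tried to optimize numerical constants.

Our answer to the second question is Theorem 2, an upper bound on $\mathrm{Amb}(K)$ in which $L$ does not appear. If $\sigma\ge\log^2N$, it gives

$$\mathrm{Sig}(K)\le\mathrm{Amb}(K)\le\mathrm{Sig}\Big(K+\Big\lceil\frac{K\log^6N}{\sigma}\Big\rceil\Big)+o(1),$$

where the error depends only on $N$. The factor $L-K$ is replaced by a shift in cardinality and a vanishing error.

### 1.4 This Work and Prior Art

The main advances on random uniqueness since [1] rely on incoherence. Candès and Romberg [3] treated spikes and sines. Tropp [4], [5, Prop. 2] proved uniqueness for $K\le cN/\log L$ in unit-norm tight frames of coherence at most $c/\log L$. He also proved linear independence of $cN$ random spikes and sines [6]. Where these results apply, they can reach further than $\sqrt{\sigma N}$. They do not cover coherent dictionaries, or dictionaries with $\log L\ge N$. Almost sure uniqueness in the full-Spark case is also studied in [7].

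In coding terms, the Signature is the block failure probability under random erasures. Tillich and Zémor [8] showed that a large minimum distance forces a sharp threshold, and [9] relates block and bit failure. Our Appendix uses a counting argument of this type. Together with (1), such arguments control ambiguity when $\sigma\gg\log L$. The main work below is to remove this restriction.

The closest geometric results are the quantitative Sylvester–Gallai theorems of Barak, Dvir, Wigderson and Yehudayoff [10] and of Dvir, Saraf and Wigderson [11]. They bound the dimension of a configuration in which many pairs of points span a further point. Their versions for higher flats [11, Thm. 1.14] make an assumption on every independent tuple and gain nothing from a large Spark. Our theorems concern a random tuple and improve as the Spark grows. To our knowledge both are new.

We borrow several tools. Reducing to collinear triples by projection follows [10, 11]. Lemma 2 is a form of the scaling theorems of Barthe [12] and Forster [13], which were used for subspace arrangements in [14]. Passing to a "spread" subfamily comes from work on sunflowers and thresholds [15, 16]. We prove the versions we need. The only substantial result quoted without proof is Edmonds' matroid polytope theorem [17].

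### 1.5 This Paper

Section 2 presents three dictionaries that limit what can be true. Section 3 proves the two theorems. Section 4 discusses their scope, and Section 5 concludes. The Appendix bounds the Signature.

## 2 Evidence from Examples

Write $\langle A\rangle$ for the span of a set $A$ of atoms. Call $A$ *closed* if it is independent and $\langle A\rangle$ contains no other atom. By Lemma 1 below, $\mathrm{Amb}(K)$ is the fraction of $K$-sets that are not closed.

We use one elementary fact twice. Given disjoint groups of atoms, the events that a uniform $K$-set contains a given group are pairwise negatively correlated. So the number of groups it contains has variance at most its mean.

**Example 1 (paired atoms).** Let $r\ge1$, $N\ge2r+1$ and $n=N-r$. Take a unit-norm tight frame $f_1,\dots,f_n$ of $\mathbb R^r$ in which any $r$ vectors are independent. One choice is $r^{-1/2}(e^{2\pi \mathrm i j\omega/n})_\omega$ with $\omega=-\frac{r-1}2,\dots,\frac{r-1}2$, written in real coordinates. The $2n$ atoms

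$$\big(\sqrt{n/N}\,e_j,\ \pm\sqrt{r/N}\,f_j\big)\in\mathbb R^n\oplus\mathbb R^r$$

form a unit-norm tight frame.

A null vector has coefficients $c_j,-c_j$ on the $j$-th pair, with $\sum c_jf_j=0$. So a set is dependent exactly when it contains more than $r$ complete pairs, and $\sigma=2r+2$. The mean number of complete pairs is $K(K-1)/(4n-2)\ge K(K-1)/(4N)$. Chebyshev's inequality now gives, for $t>1$,

$$K(K-1)\ge2t\sigma N\quad\Longrightarrow\quad\mathrm{Amb}(K)\ge\mathrm{Sig}(K)\ge1-\frac{2t}{(t-1)^2\sigma}.\tag{2}$$

This construction realizes every even $\sigma$ with $4\le\sigma\le N+1$.

**Example 2 (differences).** The vectors $(e_i-e_j)/\sqrt2$, $1\le i<j\le N+1$, form a unit-norm tight frame of their $N$-dimensional span, with $\sigma=3$. View them as edges of a complete graph.

Independent sets are forests. The expected number of cycles among $M$ random edges is at most $\sum_{k\ge3}(2M/N)^k$, so $\mathrm{Sig}(M)\to0$ for $M=o(N)$. Closed sets are matchings. A new random edge meets one of $j$ disjoint earlier edges with probability at least $j/(N+1)$. Hence

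$$\mathrm{Amb}(K)\ge1-\exp\Big(-\frac{K(K-1)}{2(N+1)}\Big).\tag{3}$$

**Example 3 (blocks).** Take the direct sum of $n$ blocks, each consisting of $\sigma$ vectors in general position in dimension $\sigma-1$. Suppose $\sigma=o(\sqrt{\log N})$, so that $t=n^{1/(\sigma(\sigma-1))}\to\infty$. Put

$$M=\lfloor Ln^{-1/\sigma}t^{-1/3}\rfloor,\qquad K=\sigma+\lceil Ln^{-1/(\sigma-1)}t^{1/3}\rceil .$$

Then $\mathrm{Sig}(M)\le n(M/L)^\sigma\to0$. The number of blocks whose first $\sigma-1$ atoms lie in a random $K$-set has mean at least $n((K-\sigma)/L)^{\sigma-1}\to\infty$. So $\mathrm{Amb}(K)\to1$, although $M/K\sim t^{1/3}\to\infty$.

## 3 Theoretical Study of Uniqueness Beyond the Spark

### 3.1 Preliminaries

A *circuit* is a minimal dependent set. We write $P_W$ for the orthogonal projection onto $W$, and $\cos(W,W')=\|P_WP_{W'}\|$. We also write $(n)_k=n(n-1)\cdots(n-k+1)$.

#### 3.1.1 Closed Supports

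We first recall the argument of [1] and [5, Sec. II]. Let $S$ be the support. If $S$ is dependent, adding a multiple of a null vector removes a non-zero entry. If $S$ is independent and spans a further atom, that atom can be exchanged for a member of $S$. In both cases the representation is ambiguous.

Suppose $S$ is closed and $|T|\le K$. If $\langle T\rangle\supseteq\langle S\rangle$, the two spans are equal, which forces $T=S$. Otherwise $\langle T\rangle\cap\langle S\rangle$ is a proper subspace of $\langle S\rangle$, and the signal avoids it almost surely. There are finitely many sets $T$, so we have the following.

**Lemma 1.** *$\mathrm{Amb}(K)$ is the fraction of $K$-sets that are not closed.*

A set that is not closed has a dependent superset of size $K+1$, which proves (1). In particular $\mathrm{Amb}(K)=0$ for $K\le\sigma-2$. From now on we assume $K\ge\sigma-1$.

#### 3.1.2 Choosing the Inner Product

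Since dependence does not involve angles, we are free to choose the inner product. Consider a random finite family of subspaces $V_j$ of a finite-dimensional space $V$. Assume that it has finitely many outcomes and that its sum is always direct. After adding a complement to each outcome, we may assume $V=\bigoplus_jV_j$.

Fix a basis $B_j$ of each $V_j$. For an inner product on $V$, define

$$\Phi=\mathbb E\Big[\sum_j\log\det\mathrm{Gram}(B_j)-\log\det\mathrm{Gram}\Big(\bigcup_jB_j\Big)\Big].$$

Fischer's determinant inequality gives $\Phi\ge0$ for every inner product.

Suppose a unit vector $v$ satisfies $\mathbb E\sum_j\|P_{V_j}v\|^2>2$. Replace the inner product $(x,y)$ by $(x,y)-\frac12(x,v)(v,y)$. The $j$-th determinant is multiplied by $1-\frac12\|P_{V_j}v\|^2$, and the last determinant by $\frac12$. So $\Phi$ drops by at least $1-\log2>0$. This can happen only finitely many times, which proves the next lemma.

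**Lemma 2.** *For a random family of subspaces with finitely many outcomes, whose sum is always direct, some inner product satisfies $\mathbb E\sum_jP_{V_j}\preceq2I$.*

#### 3.1.3 Extendable Supports

Fix $0<\theta<1$ and an integer $\Delta\ge1$ with $K+\Delta\le L$. Call a $K$-set *extendable* if at least a fraction $\theta$ of its supersets of size $K+\Delta$ are independent. Extendable sets are independent.

For an independent $K$-set $S$, these supersets correspond to the $\Delta$-sets that are independent modulo $\langle S\rangle$. So extendability depends only on $\langle S\rangle$.

Let $\mathcal S$ be the family of extendable $K$-sets that are not closed. The non-extendable sets form a fraction at most $\mathrm{Sig}(K+\Delta)/(1-\theta)$ of all $K$-sets. Therefore

$$\mathrm{Amb}(K)\le\frac{\mathrm{Sig}(K+\Delta)}{1-\theta}+\frac{|\mathcal S|}{\binom LK}.\tag{4}$$

Let $X$ contain each atom independently with probability

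$$\beta=\frac{\Delta}{2(L-K)}.$$

If $S$ is extendable, Markov's inequality gives $|X\setminus S|\le\Delta$ with probability at least $1/2$. Given such a size, $X\setminus S$ can be completed at random to a uniform $\Delta$-set outside $S$. Hence

$$\mathrm{Prob}\{R\cup X\text{ is independent}\}\ge\theta/2\quad\text{for every subset $R$ of an extendable set.}\tag{5}$$

#### 3.1.4 From Ambiguous Supports to Short Circuits

We now bound $|\mathcal S|$ by double counting. The weights are chosen so that the number of further atoms in a span plays no role.

Let $\mathcal T$ consist of the sets $T=S\cup\{x\}$, where $S\in\mathcal S$ and $x\notin S$ is an atom in $\langle S\rangle$. Such a $T$ has rank $K$, so it contains a unique circuit $C_T$, and $|C_T|\ge\sigma$. The set $T\setminus\{c\}$ is independent exactly when $c\in C_T$. In that case it spans $\langle T\rangle$, is extendable and is not closed, so it belongs to $\mathcal S$.

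Give $T$ the weight $w(T)=1/t$, where $K+t$ is the number of atoms in $\langle T\rangle$. The members of $\mathcal T$ containing a given $S\in\mathcal S$ then have total weight one. Consequently

$$|\mathcal S|=\sum_{T\in\mathcal T}w(T)\,|C_T|.$$

Fix $3\le m\le\sigma$. A *stem* is a subset $R$, of size $K+1-m$, of a member of $\mathcal S$. An *$R$-circuit* is an $m$-set $Q$ disjoint from $R$ such that $R\cup Q\in\mathcal T$ and $Q\subseteq C_{R\cup Q}$. The image of $Q$ in $\mathbb F^N/\langle R\rangle$ is a circuit of $m$ vectors.

Suppose that each stem $R$ has a list of at most $E$ sets of size $m-1$, such that every $R$-circuit contains a listed set. If a listed set $Y$ lies in some $R$-circuit, then $R\cup Y\in\mathcal S$. So the $R$-circuits $Q\supset Y$ satisfy $\sum_Q w(R\cup Q)\le1$. Summing over all stems and listed sets gives

$$\sum_{T\in\mathcal T}w(T)\binom{|C_T|}m\le\binom L{K+1-m}E.$$

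For $q\ge\sigma$ we have $\binom qm=\frac qm\binom{q-1}{m-1}\ge\frac qm(\sigma/m)^{m-1}$. So the left side is at least $\frac1m(\sigma/m)^{m-1}|\mathcal S|$. Also,

$$\binom L{K+1-m}\Big/\binom LK=\frac{(K)_{m-1}}{(L-K+m-1)_{m-1}}.$$

We have thus obtained the following reduction.

**Lemma 3.** *Let $3\le m\le\sigma$. Suppose that each stem $R$ has a list of at most $E$ sets of size $m-1$, such that every $R$-circuit contains one of them. Then*

$$\frac{|\mathcal S|}{\binom LK}\le m\Big(\frac{mK}\sigma\Big)^{m-1}\frac{E}{(L-K+m-1)_{m-1}}.$$

### 3.2 Part 1: $K<\sqrt{\sigma\rho}$

In this part $m=3$ and $\theta=1/2$.

#### 3.2.1 Counting Correlated Pairs

Fix a stem $R$ and work in $\mathbb F^N/\langle R\rangle$. Let $\Lambda$ be the set of atoms that lie in some $R$-circuit. We construct two random sets that are independent in this quotient.

The first set, $I_1$, equals $X\setminus R$ if $R\cup X$ is independent, and is empty otherwise. For $a\in\Lambda$, the set $R\cup\{a\}$ lies in an extendable set. So (5) gives

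$$\mathrm{Prob}\{a\in I_1\}=\beta\,\mathrm{Prob}\{R\cup\{a\}\cup X\text{ is independent}\}\ge\beta/4.$$

For the second set we use Edmonds' theorem [17]. It states that a non-negative vector $x$ with $\sum_{a\in A}x_a\le\mathrm{rank}(A)$ for all $A$ is a convex combination of indicator vectors of independent sets. By the definition of $\rho$, this applies to the constant vector $\rho/L$. So there is a random independent set $I$ that contains each atom with probability exactly $\rho/L$.

Let $I_2$ be a maximal subset of $I$ that is independent modulo $\langle R\rangle$. Since $|I\setminus I_2|\le|R|\le K$,

$$\sum_a\big(\rho/L-\mathrm{Prob}\{a\in I_2\}\big)\le K.$$

All terms are non-negative. So at most $2KL/\rho$ atoms have $\mathrm{Prob}\{a\in I_2\}<\rho/(2L)$.

Choose $I_1$ or $I_2$ by a fair coin, and let $\pi_a$ be the probability that $a$ belongs to the chosen set. Every $a\in\Lambda$ has $\pi_a\ge\beta/8$. All but at most $2KL/\rho$ of them have $\pi_a\ge\rho/(4L)$. Applying Lemma 2 to the lines spanned by the chosen atoms, we get an inner product on the quotient such that

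$$\sum_{b\in\Lambda}\pi_b\cos^2(a,b)\le2\qquad(a\in\Lambda).$$

List the pairs in $\Lambda$ with cosine at least $1/2$. Every $R$-circuit contains such a pair, since otherwise its normalized $3\times3$ Gram matrix would be strictly diagonally dominant, and hence invertible.

Charge each listed pair to a member with the smaller value of $\pi$. The atom $a$ is charged at most $8/\pi_a$ times. So we may take

$$E=8\Big(L\cdot\frac{4L}\rho+\frac{2KL}\rho\cdot\frac8\beta\Big)=\frac{32L^2}\rho+\frac{256KL(L-K)}{\rho\Delta}.$$

Lemma 3 and (4) now give

$$\mathrm{Amb}(K)\le2\,\mathrm{Sig}(K+\Delta)+\frac{864K^2}{\sigma^2\rho}\Big[\Big(\frac L{L-K}\Big)^2+\frac{8K}\Delta\cdot\frac L{L-K}\Big].\tag{6}$$

#### 3.2.2 Choosing $\Delta$

Write $K_*=\sqrt{\sigma\rho}$ and note that $K_*\le L$. Let $K\le(1-\varepsilon)K_*$, and put

$$\delta=\frac{K^2}{\varepsilon^2\sigma^2\rho}=\frac{K^2}{\sigma(\varepsilon K_*)^2}.$$

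If $\varepsilon K_*<8$, then $\delta>(\sigma-1)^2/(64\sigma)\ge1/48$, so $\mathrm{Amb}(K)\le48\delta$ trivially.

Otherwise take $\Delta=\lceil\varepsilon K/4\rceil$. Then

$$K+\Delta+1\le\min\{3K,\ (1-\varepsilon/2)K_*\}.$$

Since $L/(L-K)\le1/\varepsilon$ and $K/\Delta\le4/\varepsilon$, the second term of (6) is at most $864\cdot33\,\delta$.

For the first term, put $x=(K+\Delta+1)^2/K_*^2$. Then $x\le1-\varepsilon/2$ and $x\le9K^2/(\sigma\rho)$. We have $xe^{1-x}\le e^{-(1-x)^2/2}\le e^{-\varepsilon^2/8}$, and $\sigma/2-1\ge\sigma/6$. Theorem 3 of the Appendix, together with $e^{-y}\le1/(ey)$, gives

$$\mathrm{Sig}(K+\Delta)\le(xe^{1-x})^{\sigma/2}\le ex\,e^{-\sigma\varepsilon^2/48}\le\frac{48x}{\sigma\varepsilon^2}\le432\,\delta.$$

The total in (6) is at most $864\cdot34\,\delta<3\cdot10^4\,\delta$. This proves our first main result.

**Theorem 1 ($\sigma\ge3$, $K<\sqrt{\sigma\rho}$).** *Let $\mathbf D$ be a real or complex dictionary with Spark $\sigma\ge3$ and effective dimension $\rho$. Let $0<\varepsilon<1$ and $K\le(1-\varepsilon)\sqrt{\sigma\rho}$. Draw a representation with a uniformly random support of size $K$ and with coefficients that have a density. Then it fails to be the unique sparsest representation of its signal with probability*

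$$\mathrm{Amb}(K)\le3\cdot10^4\,\frac{K^2}{\varepsilon^2\sigma^2\rho}\le\frac{3\cdot10^4}{\varepsilon^2\sigma}.$$

*For a unit-norm tight frame or a disjoint union of bases, this holds with $\rho=N$.*

#### 3.2.3 Relation to the Examples

Consider unit-norm tight frames with even Spark $\sigma\to\infty$, and fix $\varepsilon$. By Theorem 1, all of them have $\mathrm{Amb}(K)\to0$ for $K\le(1-\varepsilon)\sqrt{\sigma N}$. By (2), some of them have $\mathrm{Amb}(K)\to1$ for $K\ge(1+\varepsilon)\sqrt{2\sigma N}$, whenever this range is non-empty. So the worst threshold is determined to within a factor $\sqrt2$.

The constant in front of $\sqrt{\sigma N}$ cannot exceed one uniformly in $\sigma$, because $\mathrm{Amb}(N)=1$ even when $\sigma=N+1$. For $\sigma=3$ and $2\le K\le\sqrt N$, inequality (3) shows that the probability bound itself has the correct order, $K^2/N$.

### 3.3 Part 2: All Cardinalities $K\le N$

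Many dictionaries keep their random subsets independent far beyond $\sqrt{\sigma\rho}$. To follow the Signature into that range we need longer circuits. Let $0<\theta<1$ and $3\le m\le\sigma$ be arbitrary, and put

$$u=\lfloor\log_2m\rfloor,\qquad a=m-1-u\ge1.$$

#### 3.3.1 The Shape of a Circuit

In an inner product space, say that a set $A$ of vectors is *attached* to a set $U$ if

$$\cos\big(\langle U\cup B\rangle,\ \langle A\setminus B\rangle\big)\ge\frac1{2m}\quad\text{for every proper subset }B\subsetneq A.\tag{7}$$

We show that all but $u+1$ vectors of a circuit are attached to $u$ of the others.

Let $\{v_i\}_{i\in Q}$ be a circuit of $m$ vectors spanning a space $V$. Rescale the vectors so that $\sum v_i=0$. This is their only relation, so there are distinct points $z_b\in V$, $b\in Q$, with $(v_i,z_b)=\delta_{ib}-1/m$. Consequently

$$z_b-z_c\ \perp\ v_i\quad\text{whenever }i\notin\{b,c\}.\tag{8}$$

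We now shrink a set $Z$ that has one marked element. Initially $Z=Q$, the mark is arbitrary, and $U=\emptyset$. While $|Z|\ge2$, do the following.

1. Let $g$ be the marked element, and choose $f\in Z$ to maximize $r=\|z_f-z_g\|$. Put $e=(z_f-z_g)/r$.
2. The numbers $\mathrm{Re}(z_b-z_g,e)$, $b\in Z$, include $0$ and $r$. So they leave a gap of length at least $r/m$ inside $[0,r]$. Split $Z$ at this gap, which separates $f$ from $g$.
3. Keep a smaller part as the new $Z$, and mark whichever of $f,g$ it contains. Put the other one in $U$.

Each step at least halves $Z$. After at most $u$ steps, a single element $c$ remains. Every $f$ and $g$ used along the way lies in $U\cup\{c\}$. Enlarge $U$ within $Q\setminus\{c\}$ to size exactly $u$, and let $A=Q\setminus(U\cup\{c\})$.

Take $B\subsetneq A$ and $b\in A\setminus B$. Consider the step at which $b$ was discarded. At that step $b$ and $c$ lay on opposite sides of the gap, and both $z_b$ and $z_c$ were within distance $r$ of $z_g$. Therefore

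$$|(z_b-z_c,e)|\ge r/m,\qquad\|z_b-z_c\|\le2r.$$

Put $W=\langle U\cup B\rangle$ and $W'=\langle A\setminus B\rangle$, so that $V=W\oplus W'$. By (8), $z_b-z_c\in W^\perp$ and $e\in W'^\perp$, with complements taken in $V$. Hence $\cos(W^\perp,W'^\perp)\ge1/(2m)$.

Finally, $\cos(W,W')=\cos(W^\perp,W'^\perp)$. Indeed, the oblique projection onto $W$ along $W'$ has norm $(1-\cos^2(W,W'))^{-1/2}$, and its adjoint is the projection onto $W'^\perp$ along $W^\perp$. This gives (7).

**Lemma 4.** *Every circuit of $m\ge3$ vectors in a real or complex inner product space has a partition $\{c\}\cup U\cup A$ with $|U|=\lfloor\log_2m\rfloor$ and $A$ attached to $U$.*

#### 3.3.2 Attached Sets are Rare

Fix a stem $R$ and work in $\mathbb F^N/\langle R\rangle$. Set

$$J=\Big\lfloor\frac{32m^3}\theta\Big\rfloor,\qquad p=\frac\beta J,\qquad\lambda=\frac{4m}{\theta p}\le\frac{256m^4(L-K)}{\theta^2\Delta}.$$

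Split $X\setminus R$ into classes $X_1,\dots,X_J$, assigning the atoms uniformly and independently. Each $X_j$ then contains every atom outside $R$ independently with probability $p$.

Let $\Omega$ be the event that $R\cup X$ is independent. By (5), its probability is at least $\theta/2$. On $\Omega$, let $V_j$ be the image of $\langle X_j\rangle$ in the quotient. Off $\Omega$, let $V_j=0$. The sum of the $V_j$ is always direct, so Lemma 2 supplies one inner product for which

$$\sum_{j=1}^J\mathbb E\,\mathrm{tr}(P_WP_{V_j})\le2\dim W\quad\text{for every subspace }W.\tag{9}$$

Fix a $u$-set $U$ of atoms outside $R$. Let $\mathcal A$ be the family of $a$-sets of atoms outside $R\cup U$ that are attached to $U$ for this inner product. We claim that $|\mathcal A|\le\lambda^a$.

Suppose not. Choose $B$ inclusion-maximal among the sets that lie in at least $\lambda^{-|B|}|\mathcal A|$ members of $\mathcal A$. The empty set qualifies, so such a $B$ exists. Let

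$$\mathcal B=\{A\setminus B:\ B\subseteq A\in\mathcal A\}.$$

Then $|\mathcal B|>\lambda^{a-|B|}$, which forces $|B|<a$. By maximality, every set $H$ lies in at most $\lambda^{-|H|}|\mathcal B|$ members of $\mathcal B$.

Let $Z_j$ count the members of $\mathcal B$ contained in $X_j$. Then

$$\frac{\mathbb EZ_j^2}{(\mathbb EZ_j)^2}=\frac1{|\mathcal B|^2}\sum_{F,F'\in\mathcal B}p^{-|F\cap F'|}\le\frac1{|\mathcal B|}\sum_{F\in\mathcal B}\sum_{H\subseteq F}(p\lambda)^{-|H|}\le\Big(1+\frac\theta{4m}\Big)^m\le e^{\theta/4}.$$

By Cauchy–Schwarz, $\mathrm{Prob}\{Z_j>0\}\ge1-\theta/4$. So $\Omega$ and $\{Z_j>0\}$ occur together with probability at least $\theta/4$.

Put $W=\langle U\cup B\rangle$, which has dimension at most $m-2$. When both events occur, $V_j\supseteq\langle A\setminus B\rangle$ for some $A\in\mathcal A$ containing $B$. Then (7) gives

$$\mathrm{tr}(P_WP_{V_j})\ge\cos^2(W,V_j)\ge\frac1{4m^2}.$$

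The left side of (9) is therefore at least $J\theta/(16m^2)>2m-1$, while the right side is at most $2(m-2)$. This contradiction proves the claim.

#### 3.3.3 The Bound and Its Consequences

Let $n=L-K+m-1$ be the number of atoms outside $R$. List all the sets $U\cup A$ with $|U|=u$, $|A|=a$ and $A$ attached to $U$. By Lemma 4, every $R$-circuit contains a listed set. By the claim, we may take $E=\binom nu\lambda^a$. Then

$$\frac E{(n)_{m-1}}\le\frac1{u!}\Big(\frac\lambda{L-K}\Big)^a\le\frac1{u!}\Big(\frac{256m^4}{\theta^2\Delta}\Big)^a.$$

Also $m/u!<2^{u+1}/u!\le4$. We insert these estimates into Lemma 3 and then into (4). The excluded cases, $K\le\sigma-2$ and $K+\Delta>L$, are trivial. We arrive at the second main result.

**Theorem 2 ($\sigma\ge3$, $K\le N$).** *Let $\mathbf D$ be a real or complex dictionary with Spark $\sigma\ge3$ and any number of atoms. In the random model of Section 1.2, for all integers $\Delta\ge1$ and $3\le m\le\sigma$ and all $0<\theta<1$,*

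$$\mathrm{Sig}(K)\le\mathrm{Amb}(K)\le\frac{\mathrm{Sig}(K+\Delta)}{1-\theta}+4\Big(\frac{mK}\sigma\Big)^{m-1}\Big(\frac{256\,m^4}{\theta^2\Delta}\Big)^{m-1-\lfloor\log_2m\rfloor}.$$

Suppose now that $N\to\infty$ and $\sigma\ge\log^2N$. Choose

$$m=\lceil(\log N)^{1.1}\rceil,\qquad\theta=(\log N)^{-0.1},\qquad\Delta=\lceil K\log^6N/\sigma\rceil .$$

The last term in Theorem 2 equals

$$4\Big(\frac{mK}\sigma\Big)^u\Big(\frac{256\,m^5K}{\theta^2\sigma\Delta}\Big)^a\le4N^u\big(O((\log N)^{-0.3})\big)^a.$$

This tends to zero, since $u=O(\log\log N)$ and $a\sim(\log N)^{1.1}$. If moreover $\sigma/\log^6N\to\infty$, then $\Delta=o(K)$ for all $K\ge\sigma-1$. Hence:

**Corollary 1 (large Spark).** *As $N\to\infty$, uniformly over all real or complex dictionaries with $\sigma\ge\log^2N$ and all $K\le N$,*

$$\mathrm{Sig}(K)\le\mathrm{Amb}(K)\le\mathrm{Sig}\big(K+\lceil K\log^6N/\sigma\rceil\big)+o(1).$$

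*In particular, if $\sigma/\log^6N\to\infty$, then $\mathrm{Amb}(K)\le\mathrm{Sig}(\lceil(1+\gamma)K\rceil)+o(1)$ for every fixed $\gamma>0$.*

For fixed $\sigma$, take instead $m=\sigma$, $\theta=1/2$ and $\Delta=M-K$, where $M\ge2K$. The last term in Theorem 2 is then $O_\sigma(K^{\sigma-1}/M^{\sigma-1-u})$, and we obtain:

**Corollary 2 (fixed Spark).** *Consider a sequence of real or complex dictionaries with fixed Spark $\sigma\ge3$, and suppose that $\mathrm{Sig}(M)\to0$. Then $\mathrm{Amb}(K)\to0$ whenever*

$$K=o\big(M^{1-\lfloor\log_2\sigma\rfloor/(\sigma-1)}\big).$$

#### 3.3.4 Relation to the Examples

Example 3 shows that the last assertion of Corollary 1 can fail when $\sigma=o(\sqrt{\log N})$. So the Spark must grow at least like a power of $\log N$, and a power of $\log N$ suffices. Example 2 shows that the exponent $1/2$, which Corollary 2 gives for $\sigma=3$, cannot be raised.

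## 4 Relation to Pursuit Algorithms and Incidence Geometry

An exhaustive search for the sparsest representation returns the generating vector with probability at least $1-\mathrm{Amb}(K)$. Our theorems thus give a range in which recovery is a well-posed goal for a pursuit algorithm. They concern exact representations, and they assert neither efficient recovery nor stability under noise.

Geometrically, closed sets span the *elementary flats* of [10, 11]. Taking $K=\sigma-1$ and $m=\sigma$ in Theorem 2 gives a higher-order statement of Sylvester–Gallai type. For $M\ge2\sigma$, the probability that $\sigma-1$ random atoms span a further atom is at most

$$2\,\mathrm{Sig}(M)+O_\sigma\big(M^{-(\sigma-1-\lfloor\log_2\sigma\rfloor)}\big).$$

The choice of field matters. The non-zero vectors of $\mathbb F_2^N$ have $\sigma=3$ and $\rho=N$, and a random set of $N/2$ of them is independent with probability tending to one. Yet no pair of them is closed. So the bounds on non-closed sets behind Theorems 1 and 2 fail over $\mathbb F_2$, and they cannot follow from the matroid axioms alone.

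## 5 Conclusions

We have extended the probabilistic uniqueness guarantee from the Spark to the geometric mean of the Spark and the effective dimension. For unit-norm tight frames of large even Spark, this range is optimal to within $\sqrt2$. We have also shown that, when the Spark is much larger than $\log^6N$, the Signature alone locates the loss of uniqueness, however many atoms there are.

Three questions remain open. The first is the exact constant between $1$ and $\sqrt2$ when $1\ll\sigma\ll N$. The second is the correct power of $\log N$ in Corollary 1, which lies between $1/2$ and $6$. The third is whether $\lfloor\log_2m\rfloor$ in Theorem 2 can be replaced by a constant.

## Appendix – A Bound on the Signature from the Spark and the Effective Dimension

Let $2\le k\le L$. Draw a uniform $k$-set $S$ and a uniform element $y\in S$, and put $S'=S\setminus\{y\}$. We estimate the probability that $y\in\langle S'\rangle$ in two ways.

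If $S$ is dependent, at least $\sigma$ of its elements lie in a circuit. So the probability is at least $(\sigma/k)\,\mathrm{Sig}(k)$.

For an upper bound, distinguish two cases. The event that $S'$ is independent and spans $y$ has probability $\mathrm{Sig}(k)-\mathrm{Sig}(k-1)$. Suppose instead that $S'$ is dependent. By the definition of $\rho$, its span contains $t\le Lk/\rho$ atoms. So, given $S'$, the atom $y$ lies in this span with probability

$$\frac{t-k+1}{L-k+1}\le\frac tL\le\frac k\rho.$$

Combining the two estimates, and using $\mathrm{Sig}(k-1)\le\mathrm{Sig}(k)$, we get

$$\frac\sigma k\,\mathrm{Sig}(k)\le\mathrm{Sig}(k)-\mathrm{Sig}(k-1)+\frac k\rho\,\mathrm{Sig}(k).$$

Hence $\mathrm{Sig}(k-1)\le e^{-g(k)}\,\mathrm{Sig}(k)$, where $g(k)=\sigma/k-k/\rho$.

The function $g$ is decreasing and non-negative on $(0,K_*]$, where $K_*=\sqrt{\sigma\rho}\le L$. Let $K+1\le K_*$ and $x=(K+1)^2/K_*^2$. Then

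$$\sum_{k=K+1}^{\lfloor K_*\rfloor}g(k)\ge\int_{K+1}^{K_*}g(s)\,ds=\frac\sigma2\Big(\log\frac1x-1+x\Big).$$

Iterating the recursion, and bounding $\mathrm{Sig}(\lfloor K_*\rfloor)$ by one, gives the estimate used in Section 3.2.2.

**Theorem 3 (Upper bound on the Signature).** *For a dictionary with Spark $\sigma\ge3$ and effective dimension $\rho$, if $K\ge1$ and $x=(K+1)^2/(\sigma\rho)\le1$, then*

$$\mathrm{Sig}(K)\le\big(xe^{1-x}\big)^{\sigma/2}.$$

With (1), this also yields $\mathrm{Amb}(K)\le L\,(xe^{1-x})^{\sigma/2}$ for $x=(K+2)^2/(\sigma\rho)\le1$. When $\sigma\gg\log L$ and $x$ stays away from one, this exponential bound is the better one to use. Theorem 1 holds with no relation between $\sigma$ and $L$.
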